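# A Short Proof of the Minimax Rates for the Absolute Inner Product of Two Gaussian Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $T$-score $\sum_{i=1}^n|\theta_i\mu_i|$ measures the signal shared by two Gaussian sequences, such as the summary statistics of two genetic association studies. Ma, Cai and Li determined its minimax rates of estimation when the supports of $\theta$ and $\mu$ have a sparse overlap. We give a short, self-contained proof of their lower bound and of the upper bounds for their estimators, at all signal strengths. The lower bound uses two explicit priors and one shift of a contour. The upper bounds use one growth estimate for a polynomial in the complex plane.

## 1 Introduction

### 1.1 Measuring shared signals in two studies

A gene is a candidate cause of a disease when the variants that regulate its expression are also associated with the disease. The evidence usually consists of two independent vectors of $z$-scores, modelled as $\mathbf x\sim N(\theta,\mathbf I_n)$ and $\mathbf y\sim N(\mu,\mathbf I_n)$. Ma, Cai and Li (2022) proposed to summarize their overlap by the $T$-score
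$$T=T(\theta,\mu)=\sum_{i=1}^n|\theta_i\mu_i|.$$
Their main result, the minimax rate for estimating $T$, consists of a lower bound (their Theorem 1) and upper bounds for two estimators (their Theorem 2). This paper gives a simpler proof of both.

### 1.2 Related works

The standard approach to such functionals is due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Collier, Comminges and Tsybakov (2020) developed it for sparse means, and Rigollet and Hütter (2023, Section 4.7) give an exposition of the lower bound. In Cai and Low's version, duality produces two priors with matching moments, and Bernstein's theorem on the best approximation of $|x|$ separates their absolute means. A Hermite expansion then bounds the $\chi^2$-divergence, and a risk inequality for composite hypotheses finishes the proof. Their upper bound treats the approximating polynomial term by term, through bounds on its coefficients and on the variances of Hermite polynomials.

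Ma, Cai and Li (2022) use all of these tools. They add a hypergeometric comparison for the sparse lower bound, and they analyse the bias and variance of each estimator over four ranges of the mean.

Other approaches to the $\ell_1$ norm include the general duality theorem of Polyanskiy and Wu (2019) and the kernel smoothing of Zhou, Li and Zhang (2021), which leads to different estimators. Jung and Gao (2026) construct mixing distributions on Chebyshev nodes in order to compare distances between Gaussian mixtures.

### 1.3 Main contributions

The proof is shortened in three places.

1. **The priors are explicit.** They are the laws of $A\sin U$, where the density of $U$ is a squared sum of cosines or a squared sum of sines. One elementary integral separates them, and one contour shift shows that their Gaussian mixtures are close. This replaces duality, Bernstein's theorem and the Hermite expansion.
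2. **Only expectations are compared.** The mixtures are so close that the bias of a clipped estimator gives the lower bound. The variance of $T$ under the priors and the composite risk inequality are not needed.
3. **The polynomial is never expanded.** It grows at most exponentially, and the probability that the estimator uses it decays at least as fast. This bounds the mean squared error of both estimators at every value of the mean at once.

Several ingredients are classical. The difference of our two densities is a modulated Fejér kernel, and testing against such a kernel is the dual form of the delayed-means argument of de la Vallée Poussin (1919). The growth estimate is of Bernstein's type. Removing bias by adding imaginary Gaussian noise appears in Lepski, Nemirovski and Spokoiny (1999). The sparse lower bound uses the familiar prior with one spike per block and the Cauchy–Schwarz argument of Brown and Low (1996). No result of the cited papers is assumed.

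## 2 Minimax Estimation of $T$-score

### 2.1 Minimax lower bounds

Let
$$D^\infty(s,L)=\{(\theta,\mu):\ |\mathrm{supp}(\theta)\cap\mathrm{supp}(\mu)|\le s,\ \|\theta\|_\infty\le L,\ \|\mu\|_\infty\le L\},$$
where $s$ and $L$ may depend on $n$. Write $\mathcal R(\hat T)=n^{-2}\mathbb E(\hat T-T)^2$ and
$$\psi(s,n)=\min\Big\{\log\Big(1+\frac n{s^2}\Big),L^2\Big\}+\frac{\min\{\log s,L^2\}}{\log^2s}.$$

**Theorem 1.** *For all integers $2\le s\le n$, all $L>0$ and every estimator $\hat T$, possibly randomized,*
$$\sup_{D^\infty(s,L)}\mathcal R(\hat T)\ge10^{-6}\,\frac{L^2s^2\psi(s,n)}{n^2}.$$

### 2.2 Estimators based on polynomial approximation

We recall the estimators of Ma, Cai and Li. Put $M=8\sqrt{\log n}$ and $\tau=2\sqrt{2\log n}$. The Chebyshev polynomials $C_j$ and Hermite polynomials $H_j$ are defined by
$$C_j(\cos u)=\cos ju,\qquad \sum_{j\ge0}H_j(x)\frac{w^j}{j!}=e^{wx-w^2/2}.$$
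For an integer $K\ge1$, let
$$G_K(x)=\frac2\pi+\frac4\pi\sum_{j=1}^K\frac{(-1)^{j+1}C_{2j}(x)}{4j^2-1}=\sum_{j=0}^Kg_{2j}x^{2j},\qquad S_K(x)=\sum_{j=1}^Kg_{2j}M^{1-2j}H_{2j}(x),$$
and set
$$V(x,x')=\min\{S_K(x),n^2\}\,I(|x'|\le\tau)+|x|\,I(|x'|>\tau),$$
$$V^S(x,x')=V(x,x')\,I(|x'|>\tau/2).$$

With fresh independent standard normal variables $z_i$, split $x_i$ into $x_{i1}=(x_i+z_i)/\sqrt2$ and $x_{i2}=(x_i-z_i)/\sqrt2$. These are independent $N(\theta_i/\sqrt2,1)$ variables. Split $y_i$ in the same way. The two estimators are
$$\widehat T_K=2\sum_{i=1}^nV(x_{i1},x_{i2})V(y_{i1},y_{i2}),\qquad \widehat T_K^S=2\sum_{i=1}^nV^S(x_{i1},x_{i2})V^S(y_{i1},y_{i2}).$$

### 2.3 Risk upper bounds and minimax optimality

The constants in the next theorem may depend on $\beta$, on the constants in $s\asymp n^\beta$, and on the fixed value of $K$ or $r$. They do not depend on $n$ or $L$.

**Theorem 2.** *Let $s\asymp n^\beta$.*

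1. *If $0<\beta<1$ and $K\ge1$ is fixed, then*
$$\sup_{D^\infty(s,L)}\mathcal R(\widehat T_K^S)\lesssim\frac{(L^2+\log n)s^2\log n}{n^2}.\tag{1}$$
*If moreover $L\le(\sqrt2-1)\sqrt{\log n}$, then*
$$\sup_{D^\infty(s,L)}\mathcal R(\widehat T_K^S)\lesssim\frac{s^2L^4}{n^2}+\frac{\log^2n}{n^{5/2}}+\frac{L^2\log n}{n^2}.\tag{2}$$
2. *If $1/2<\beta<1$, $0<r<(2\beta-1)/4$, and $K$ is $r\log n$ rounded to a positive integer, then*
$$\sup_{D^\infty(s,L)}\mathcal R(\widehat T_K)\lesssim\frac{(L^2+1/\log n)s^2}{n^2\log n}.\tag{3}$$

Together the theorems give
$$\inf_{\hat T}\sup_{D^\infty(s,L)}\mathcal R(\hat T)\asymp\frac{L^2s^2}{n^2}\times\begin{cases}\min\{\log n,L^2\},&0<\beta<1/2,\ L\gtrsim1,\\[2pt] 1/\log n,&1/2<\beta<1,\ L\gtrsim\sqrt{\log n}.\end{cases}$$
The first rate is attained by $\widehat T_K^S$ and the second by $\widehat T_K$.

## 3 Discussion

The rates and estimators are those of Ma, Cai and Li, but the shorter proof gives slightly more. Theorem 1 has an explicit constant and holds for every $2\le s\le n$. In (3), the range of $r$ is three times as long as their range $0<r<(2\beta-1)/12$. The remark ending Section S3 also recovers their Theorems 3 and 4 on simple thresholding, and removes the condition $L\lesssim\sqrt n$ from the latter. All proofs are in the supplement that follows the references.

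---

# Supplement

Throughout, $\mathrm i=\sqrt{-1}$, $\phi$ is the standard normal density, and $Z,Z'$ are independent standard normal variables. We use the bounds $\mathbb P(Z>a)\le e^{-a^2/2}$ and $\mathbb Ee^{a|Z|}\le2e^{a^2/2}$ for $a\ge0$, and the elementary integral
$$\int_0^{2\pi}|\sin u|\cos(2mu)\,du=-\frac4{4m^2-1},\qquad m=1,2,\dots\tag{4}$$

## S1 Proof of the Minimax Lower Bound

Let $R^2=\sup_{D^\infty(s,L)}\mathbb E(\hat T-T)^2$, which we may assume finite. Put
$$\rho=\min\big\{\sqrt{\log(1+n/s^2)},\,L\big\},\qquad A=\min\big\{\sqrt{\log s},\,L\big\}.$$
Since $\psi=\rho^2+A^2/\log^2s$ and $(1+e)^2+(128\pi)^2<10^6$, Theorem 1 follows from
$$sL\rho\le(1+e)R,\tag{5}$$
$$sLA\le128\pi R\log s.\tag{6}$$
In both proofs we fix $\mu=(L,\dots,L)$, so that $T=L\|\theta\|_1$.

**Proof of (5).** Take disjoint blocks $B_1,\dots,B_s$ of $N=\lfloor n/s\rfloor\ge n/(2s)$ coordinates each. Independently in each block, set one uniformly chosen coordinate of $\theta$ equal to $\rho$. Set all other coordinates to zero. Then $T=sL\rho$, and the likelihood ratio of this mixture against $\theta=0$ is
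$$\Lambda=\prod_{j=1}^s\frac1N\sum_{i\in B_j}e^{\rho x_i-\rho^2/2}.$$
Its second moment is
$$\mathbb E_{\theta=0}\Lambda^2=\Big(1+\frac{e^{\rho^2}-1}N\Big)^s\le\Big(1+\frac2s\Big)^s\le e^2.$$
The mean of $\hat T$ under the mixture is at least $sL\rho-R$, while $\mathbb E_{\theta=0}\hat T^2\le R^2$. By Cauchy–Schwarz,
$$sL\rho-R\le\mathbb E_{\theta=0}(\hat T\Lambda)\le eR.\qquad\square$$

**Proof of (6).** Let $k=\lceil\log s\rceil$, so that $A^2\le k$, $s\le e^k$ and $k\le2\log s$. By orthogonality,
$$w_0(u)=\frac1{\pi k}\Big(\sum_{j=k+1}^{2k}\cos2ju\Big)^2,\qquad w_1(u)=\frac1{\pi k}\Big(\sum_{j=k+1}^{2k}\sin2ju\Big)^2$$
are probability densities on $[0,2\pi]$. Their difference is
$$w_0(u)-w_1(u)=\frac1{\pi k}\sum_{j,l=k+1}^{2k}\cos\big(2(j+l)u\big).\tag{7}$$
The sum has $k^2$ terms of the form $\cos2mu$, each with $2k+2\le m\le4k$.

Under prior $a\in\{0,1\}$, draw $U_1,\dots,U_s$ independently from $w_a$. Set $\theta_i=A\sin U_i$ for $i\le s$ and $\theta_i=0$ for $i>s$. Both priors are supported in $D^\infty(s,L)$. Write $\mathbb E_a$ for expectation over the prior and the data. By (4) and (7),
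$$\mathbb E_1T-\mathbb E_0T\ge sLA\cdot\frac{k^2}{\pi k}\cdot\frac1{(4k)^2}=\frac{sLA}{16\pi k}.\tag{8}$$

Next we compare the densities $f_a(x)=\int_0^{2\pi}\phi(x-A\sin u)w_a(u)\,du$ of $x_1$. The integral of an entire $2\pi$-periodic function over $[0,2\pi]$ is unchanged by the shift $u\mapsto u+\mathrm i$. Hence
$$\int_0^{2\pi}\phi(x-A\sin u)e^{2\mathrm imu}\,du=e^{-2m}\int_0^{2\pi}\phi\big(x-A\sin(u+\mathrm i)\big)e^{2\mathrm imu}\,du.$$
For complex $z$ we have $\int_{\mathbb R}|\phi(x-z)|\,dx=e^{(\operatorname{Im}z)^2/2}$. Also $|\operatorname{Im}\sin(u+\mathrm i)|\le\sinh1<\sqrt2$. So the displayed function of $x$ has $L^1$ norm at most $2\pi e^{A^2-2m}$. Taking real parts and summing as in (7), we get
$$s\|f_0-f_1\|_1\le2sk\,e^{A^2-4k-4}\le2k\,e^{-2k-4}\le\frac{2e^{-6}}k\le\frac1{32\pi k},\tag{9}$$
where the third inequality uses $ke^{-k}\le e^{-1}$. The two laws of the data are products that differ in only $s$ factors, so (9) bounds their $L^1$ distance.

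Under both priors $0\le T\le sLA$. Let $\bar T$ be $\hat T$ clipped to this interval, so that $\mathbb E_a|\bar T-T|\le R$. By (8) and (9),
$$\frac{sLA}{16\pi k}\le2R+\mathbb E_1\bar T-\mathbb E_0\bar T\le2R+\frac{sLA}{32\pi k}.$$
Thus $sLA\le64\pi kR\le128\pi R\log s$. $\square$

## S2 Proof of the Risk Upper Bounds

Put
$$\lambda=\frac{2K}M,\qquad\kappa=e^{2\lambda\tau+6\lambda^2}=\exp\Big(\sqrt2K+\frac{3K^2}{8\log n}\Big).$$
Then $\kappa$ is bounded when $K$ is fixed, and $\kappa\le e^{2K}$ when $K\le\log n$. Theorem 2 follows from two propositions, in which all implied constants are absolute.

**Proposition 1.** *Let $X,X'$ be independent $N(t,1)$ variables, and write $V=V(X,X')$ and $V^S=V^S(X,X')$.*

*(a) For every $t$, $\ \mathbb E(V-|t|)^2+\mathbb E(V^S-|t|)^2\lesssim\kappa\log n$.*

*(b) If $|t|\le\tau$ and $q=\mathbb P(|X'|>\tau/2)$, then $|\mathbb EV^S|\lesssim q\sqrt{\kappa\log n}$ and $\mathbb E(V^S)^2\lesssim q\kappa\log n$.*

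*(c) If $K\le\frac14\log n$, then for every $t$, $\ \big|\mathbb EV-|t|\big|\lesssim(M/K)I(t\ne0)+1/n$.*

**Proposition 2.** *Let $(\theta,\mu)\in D^\infty(s,L)$. Let $V_i$ and $W_i$, $1\le i\le n$, be mutually independent estimators of $|\theta_i|$ and $|\mu_i|$, each with absolute bias at most $b$ and mean squared error at most $v$. Suppose that the bounds $b_0$ and $v_0$ also apply whenever the quantity estimated is zero. Then*
$$\mathbb E\Big(\sum_{i=1}^nV_iW_i-T\Big)^2\lesssim(L+b)^2(sb+nb_0)^2+(L^2+v)(sv+nv_0).$$

We apply these to the split data. Their means $(\theta,\mu)/\sqrt2$ lie in $D^\infty(s,L)$ and have $T$-score $T/2$.

**Proof of (1).** Here $\kappa\lesssim1$, so by (a) we may take $v\asymp\log n$ and $b=\sqrt v$. At $t=0$ we have $q\le2/n$, so by (b) we may take $b_0\asymp b/n$ and $v_0\asymp v/n$. Proposition 2 gives (1). $\square$

**Proof of (2).** Every mean $t$ of the split data satisfies $|t|\le L/\sqrt2<\tau/2$. Therefore
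$$q\le2e^{-(\tau/2-L/\sqrt2)^2/2}\le\bar q:=2n^{-1}e^{L\sqrt{\log n}},$$
and the assumption on $L$ gives $n\bar q^2\le4n^{2\sqrt2-3}\le4n^{-1/6}$. By (b), independence and $T\le sL^2$,
$$\mathbb E(\widehat T_K^S-T)^2\le2T^2+2\mathbb E(\widehat T_K^S)^2\lesssim s^2L^4+\{(n\bar q^2)^2+n\bar q^2\}\log^2n.\tag{10}$$
If $L\ge1$, the last term is $\lesssim1\lesssim L^2\log n$. If $L<1$, then $n\bar q^2\le4n^{-1}e^{2\sqrt{\log n}}\lesssim n^{-1/2}$, so the last term is $\lesssim n^{-1/2}\log^2n$. $\square$

**Proof of (3).** Since $r<1/4$, we have $K\le\frac14\log n$ for all but finitely many $n$. By (a) and (c) we may then take
$$b\asymp(\log n)^{-1/2},\qquad b_0\asymp1/n,\qquad v=v_0\asymp n^{2r}\log n.$$
As $L^2+v\lesssim(L^2+1/\log n)\,v\log n$, Proposition 2 gives
$$\mathbb E(\widehat T_K-T)^2\lesssim\Big(L^2+\frac1{\log n}\Big)\Big(\frac{s^2}{\log n}+n^{1+4r}\log^3n\Big).$$
This proves (3), because $1+4r<2\beta$. For the finitely many remaining $n$, part (a) and Proposition 2 give the bound $O(L^2+1)$, which suffices. $\square$

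## S3 Proofs of Propositions 1 and 2

### S3.1 Proof of Proposition 1

Let $Q(z)=M\{G_K(z/M)-G_K(0)\}$. Apart from $Q(0)=0$, we need only the following facts about this polynomial.

**Lemma 1.** *For $t\in[-M,M]$, $\ \big|Q(t)-|t|\big|\le M/K$. For every $z\in\mathbb C$, $\ |Q(z)|\le2Me^{\lambda|z|}$.*

The generating function of the $H_j$ gives $H_j(x)=\mathbb E(x+\mathrm iZ)^j$ and $\mathbb EH_j(X)=t^j$. Hence $S_K(x)=\mathbb EQ(x+\mathrm iZ)$ and $\mathbb ES_K(X)=Q(t)$. By Jensen's inequality and Lemma 1,
$$\mathbb ES_K(X)^2\le\mathbb E|Q(t+Z'+\mathrm iZ)|^2\le16M^2e^{2\lambda|t|+4\lambda^2}.\tag{11}$$
Let $p=\mathbb P(|X'|\le\tau)$. By Markov's inequality,
$$p\le\mathbb P(Z\ge|t|-\tau)\le e^{2\lambda(\tau-|t|)+2\lambda^2}.$$
The dependence on $t$ cancels in the product:
$$p\,\mathbb ES_K(X)^2\le16M^2\kappa\qquad\text{for every }t\in\mathbb R.\tag{12}$$

**(a)** When $|X'|>\tau$, both estimators have error at most $|X-t|$. When $|X'|\le\tau$, both have error at most
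$$|S_K(X)|+|t|\le|S_K(X)|+\tau+|X'-t|.$$
By independence and (12), both mean squared errors are $\lesssim M^2\kappa+\tau^2+1\lesssim\kappa\log n$.

**(b)** We have $|V^S|\le(|S_K(X)|+|X|)\,I(|X'|>\tau/2)$, and the two factors are independent. For $|t|\le\tau$, the first has second moment $\lesssim\kappa\log n$ by (11). Both bounds follow.

**(c)** By independence,
$$\mathbb EV-|t|=p\{Q(t)-|t|\}-p\,\mathbb E(S_K(X)-n^2)_++(1-p)(\mathbb E|X|-|t|).$$

The first term vanishes at $t=0$ and has absolute value at most $M/K$ for $|t|\le M$. For $|t|>M$ we have $\tau\le|t|/2$ and $\lambda\le|t|/16$. Then $p\le e^{-t^2/8}$, and Lemma 1 bounds the term by $3|t|e^{-t^2/16}\lesssim e^{-t^2/64}\le1/n$.

For the second term, use $(a-n^2)_+\le a^2/n^2$. By (12) and $\kappa\le\sqrt n$, its absolute value is at most $16M^2\kappa/n^2\lesssim1/n$.

For the third term,
$$\mathbb E|X|-|t|=2\mathbb E(Z-|t|)_+\le2\phi(t)\le e^{-t^2/2},\qquad1-p\le2e^{-(\tau-|t|)_+^2/2}.$$
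One of $|t|$ and $\tau-|t|$ is at least $\tau/2$, so the term lies between $0$ and $2e^{-\tau^2/8}=2/n$. $\square$

### S3.2 Proof of Proposition 2

Write
$$\Delta_i=V_iW_i-|\theta_i\mu_i|=(V_i-|\theta_i|)W_i+|\theta_i|(W_i-|\mu_i|).$$
Since $|\mathbb EW_i|\le L+b$ and $\mathbb EW_i^2\le2(L^2+v)$,
$$|\mathbb E\Delta_i|\le2b(L+b),\qquad\mathbb E\Delta_i^2\le6v(L^2+v).$$
If $\theta_i=0$, the second summand of $\Delta_i$ vanishes, and the bounds become $2b_0(L+b)$ and $6v_0(L^2+v)$. By symmetry the same is true if $\mu_i=0$. This covers all but at most $s$ indices. The claim now follows from
$$\mathbb E\Big(\sum_i\Delta_i\Big)^2\le\Big(\sum_i|\mathbb E\Delta_i|\Big)^2+\sum_i\mathbb E\Delta_i^2.\qquad\square$$

**Remark (simple thresholding).** Define $\widetilde T$ as $\widehat T_K$ with $V(x,x')$ replaced by $|x|I(|x'|>\tau)$. The proofs of (a) and (b) apply with $S_K=0$, $\kappa=1$ and $q=\mathbb P(|X'|>\tau)$. We may therefore take $v\asymp\log n$ and $v_0\asymp n^{-4}\log n$.

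The bounds on $\mathbb E\Delta_i^2$ involve only coordinate $i$. They remain valid when the independent vectors $\mathbf x$ and $\mathbf y$ have arbitrary covariance matrices with unit diagonals. For every $L$, Minkowski's inequality then gives
$$\mathbb E(\widetilde T-T)^2\lesssim(L^2+v)(s\sqrt v+n\sqrt{v_0})^2\lesssim(L^2+\log n)s^2\log n.$$
For identity covariances and $L\le\sqrt{2\log n}$ we have $q\le2/n$, so the calculation in (10) gives $\mathbb E(\widetilde T-T)^2\lesssim s^2L^4+n^{-1}\log^2n$.

## S4 Proof of the Technical Lemma

**Proof of Lemma 1.** Since $C_{2j}(\sin u)=(-1)^j\cos2ju$,
$$Q(M\sin u)=\frac{4M}\pi\sum_{j=1}^K\frac{1-\cos2ju}{4j^2-1},\qquad u\in\mathbb C.\tag{13}$$
The weights telescope: $\sum_{j>J}(4j^2-1)^{-1}=1/(4J+2)$ for every integer $J\ge0$.

The function $|\sin u|$ is continuous, even and $\pi$-periodic, and its Fourier series converges absolutely by (4). Subtracting the value of that series at $u=0$ shows that, for real $u$, the right side of (13) with $K=\infty$ equals $M|\sin u|$. Hence for $|t|\le M$,
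$$0\le|t|-Q(t)\le\frac{8M}{\pi(4K+2)}\le\frac MK.$$

Every $z\in\mathbb C$ can be written as $M\sin u$ with $u\in\mathbb C$. Then $|\operatorname{Im}u|\le|\sinh(\operatorname{Im}u)|\le|\sin u|=|z|/M$. So $|\cos2ju|\le e^{2j|\operatorname{Im}u|}\le e^{\lambda|z|}$ for $j\le K$, and (13) gives
$$|Q(z)|\le\frac4\pi Me^{\lambda|z|}\le2Me^{\lambda|z|}.\qquad\square$$
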